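# The Common Fragment of CTL and Possibilistic CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Ma proved that, over finite possibilistic Kripke structures, computation tree logic (CTL) is a proper subclass of possibilistic CTL (PoCTL). This paper determines how the two logics are related over countable structures. First, we show that if positive transition possibilities may be arbitrarily small, then a CTL formula is expressible in PoCTL exactly when it is equivalent to a CTL formula that uses only Boolean connectives, existential next and existential until. The answer is the same for qualitative PoCTL, for the extension PoCTL\*, and for finitely branching structures. In particular, CTL and PoCTL are incomparable over countable structures. Next, we prove that it is EXPTIME-complete to decide whether a PoCTL formula has a CTL equivalent over all countable structures. For this we show that PoCTL satisfiability over all countable structures is EXPTIME-complete, even with binary step bounds. An example illustrates the results.

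## 1. Introduction

Model checking tests whether a model of a system satisfies a temporal specification [2]. For systems with uncertain behaviour, the transitions of the model carry degrees and the specification may refer to them. One then needs to know which classical specifications can still be written in the new logic, and which of the new specifications are really classical.

When the degrees are probabilities, CTL and probabilistic CTL are incomparable [2]. Possibility theory [17] treats uncertainty by maxima and minima instead of sums and products. Li and Li [9] introduced possibilistic Kripke structures, and Xue, Lei and Li [16] defined PoCTL over them. Li, Li and Ma [10] proved that, over finite structures, every CTL formula has a qualitative PoCTL equivalent, whereas $Po_{=1}(\lozenge a)$ has no CTL equivalent. Li and Ma [11] extended the logic to fuzzy labels. More recently, Li [8] proved that satisfiability of PoCTL without step bounds is EXPTIME-complete over structures with finitely many transition values. He also showed that the finite model property fails without this restriction.

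Possibilistic Kripke structures are countable by definition, and these results leave two problems open. The first is how much of CTL is expressible in PoCTL over countable structures. An example in [10] shows that the translation given there can fail on an infinite structure, but it does not exclude other translations. The second is whether one can recognize the PoCTL formulae that have a CTL equivalent. We solve both.

Let $\mathrm{CTL}_0$ be the fragment of CTL generated by the Boolean connectives, $\exists\bigcirc$ and $\exists\sqcup$. Our main result, Theorem 3.2, is a dichotomy for every set $V$ of permitted transition values. If the positive values in $V$ are bounded away from $0$, all of CTL is expressible in PoCTL. This case contains the embedding theorem of [10] and has the same proof. Otherwise, the expressible CTL formulae are exactly those equivalent to $\mathrm{CTL}_0$ formulae. Theorem 4.2 shows that the second problem is EXPTIME-complete over all countable structures. It rests on Theorem 4.1, which extends the complexity result of [8] to arbitrary transition values and binary step bounds.

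The main step is a converse, within CTL, to the filtration lemma. Filtration preserves the formulae of propositional dynamic logic [5] and of the continuous $\mu$-calculus. Rooduijn and Venema [14] proved the latter fact and suggested that the continuous $\mu$-calculus is maximal in this respect. We prove that a CTL formula which survives a form of filtration is equivalent to a $\mathrm{CTL}_0$ formula. The proof uses an analogue of the pointlike sets of semigroup theory [7]. The extension of $\mathrm{CTL}_0$ by counting and past operators is known to capture first-order logic on finitely branching trees; see [3]. Our decision procedure follows the method of satisfiability games [6]. The lack of finite models has been overcome by other means for Gödel temporal logic [1].

Section 2 recalls the structures, the logics and the known results that we use. Section 3 determines the common fragment, and Section 4 gives the decision procedure. Section 5 presents an example, and Section 6 concludes.

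## 2. Preliminaries

Throughout, $AP$ is a finite set of atomic propositions. In decision problems it is part of the input. Kripke structures are countable and have no terminal states.

**Definition 2.1** [9]. A *possibilistic Kripke structure* (PKS) is a tuple $M=(S,P,I,AP,L)$. Here $S$ is countable and nonempty, $L:S\to2^{AP}$, and the maps $P:S\times S\to[0,1]$ and $I:S\to[0,1]$ are *normal*: $\sup_tP(s,t)=1$ for every $s$, and $\sup_sI(s)=1$.

We evaluate formulae at states, so $I$ plays no role and is omitted. The Kripke structure $TS(M)$ has an edge $s\to t$ whenever $P(s,t)>0$. A *path* of $M$ is an infinite path $\pi=s_0s_1\cdots$ of $TS(M)$, and its possibility is
$$Po(\pi)=\inf_{j\ge0}P(s_j,s_{j+1}).$$
We call $M$ *finitely branching* if $TS(M)$ is so. A Kripke structure is regarded as a *crisp* PKS by giving each edge the value $1$. For $\{0,1\}\subseteq V\subseteq[0,1]$, let $\mathcal M_V$ be the class of PKSs whose transition values lie in $V$.

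**Definition 2.2** (Syntax). State formulae are given by
$$\Phi::=true\mid a\mid\Phi_1\wedge\Phi_2\mid\neg\Phi\mid Po_J(\varphi)\mid\exists\varphi,$$
where $a\in AP$ and $J\subseteq[0,1]$ is an interval with rational bounds. A path formula $\varphi$ is a formula of linear temporal logic (LTL) whose atoms are state formulae. We use the following fragments.

(1) PoCTL\* consists of the formulae without $\exists$.

(2) $\mathrm{PoCTL}^\exists$ allows only the path formulae $\bigcirc\Phi$, $\Phi_1\sqcup\Phi_2$ (until), $\Phi_1\sqcup^{\le n}\Phi_2$ (until within $n$ steps) and $\square\Phi$.

(3) PoCTL is $\mathrm{PoCTL}^\exists$ without $\exists$. Its *qualitative* fragment uses only $Po_{>0}$ and $Po_{=1}$, and no step bounds.

(4) CTL is $\mathrm{PoCTL}^\exists$ without $Po_J$ and step bounds. $\mathrm{CTL}_0$ is CTL without $\exists\square$.

**Definition 2.3** (Semantics; cf. [10, 16]). Propositions, Boolean connectives and LTL operators have their usual meaning. Put
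$$Po(s\models\varphi)=\sup\{Po(\pi)\mid\pi\text{ starts at }s\text{ and }\pi\models\varphi\},$$
with $\sup\emptyset=0$. Then $s\models Po_J(\varphi)$ iff $Po(s\models\varphi)\in J$, and $s\models\exists\varphi$ iff some path from $s$ satisfies $\varphi$. Two state formulae are *equivalent on* a class of structures if they hold at the same states of each member.

**Remark 1.** We take CTL in existential normal form [2], with $\lozenge$ and $\forall$ as abbreviations. The operator $\square$ is used in [10] without being listed in the grammar. As in [8], we take it as primitive. On the class of finite PKSs, Definition 2.3 gives the notion of equivalence used in [10].

We need the following known results.

**Theorem 2.1.**

(1) [4] CTL formulae that are equivalent on finite Kripke structures are equivalent on all Kripke structures.

(2) [15] An LTL formula of length $n$ is recognized by a nondeterministic Büchi automaton with $2^{O(n)}$ states.

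(3) [13] A Büchi automaton with $m$ states can be converted into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities, in time polynomial in this state bound and the alphabet size.

(4) [18] Parity games with $v$ vertices and $d$ priorities can be solved in time $v^{O(d)}$.

(5) [5, 12] Satisfiability is EXPTIME-hard for CTL formulae whose only temporal operators are $\forall\bigcirc$ and $\forall\square$, and hence for $\mathrm{CTL}_0$.

## 3. The expressiveness of PoCTL over countable structures

We first identify the CTL formulae for which the translation of [10] is always correct. We then show that no other translation reaches any further property.

### 3.1. CTL formulae with qualitative equivalents

For a CTL formula $\Psi$, let $\Psi^+$ be the result of replacing every $\exists$ by $Po_{>0}$.

**Proposition 3.1.** (1) If $\Psi\in\mathrm{CTL}_0$, then $\Psi$ and $\Psi^+$ are equivalent on all PKSs.

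(2) If $\inf(V\setminus\{0\})>0$, then $\Psi$ and $\Psi^+$ are equivalent on $\mathcal M_V$ for every CTL formula $\Psi$.

*Proof.* We use induction on $\Psi$. Clearly $Po_{>0}(\varphi)$ implies $\exists\varphi$. For the converse in (1), note that a next or until formula is witnessed by a finite path fragment. By normality, this fragment can be continued along transitions of value at least $1/2$, which gives a path of positive possibility. In (2), every path has positive possibility. ∎

### 3.2. Expressible CTL formulae are stable

**Definition 3.1.** Let $H$ be a finite set. An *$H$-coloured structure* is a finite Kripke structure with a map $h$ from its states to $H$. A pair $(u,v)$ of states is a *jump* if there is an edge $u'\to v$ with $h(u')=h(u)$.

A class $\mathcal K$ of $H$-coloured structures is *closed* if it is closed under two operations: taking the disjoint union of two members, and adding any set of jumps of a member to its edges. Both operations keep labels and colours.

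A CTL formula is *determined* on $\mathcal K$ if there is $H^+\subseteq H$ such that, in every member, the formula holds exactly at the states with colour in $H^+$. It is *stable* if it is determined on some closed class that contains every finite Kripke structure with at least one colouring.

We write $K+R$ for the structure $K$ with the pairs in $R$ added as edges.

**Lemma 3.1.** Suppose that $\inf(V\setminus\{0\})=0$. If a CTL formula $\Psi$ is equivalent to a PoCTL\* formula $\Phi$ on the finitely branching members of $\mathcal M_V$, then $\Psi$ is stable.

*Proof.* Let $\Sigma$ be the set of state subformulae of $\Phi$. For each $Po_J(\varphi)\in\Sigma$, fix a Büchi automaton for $\varphi$ whose letters record the truth values of the atoms of $\varphi$. Regard a finite Kripke structure $K$ as a crisp PKS. The *trace* of a sequence of states is the sequence of these letters, evaluated in $K$. Let the colour $h_K(u)$ consist of two sets:

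- the formulae of $\Sigma$ that hold at $u$ in $K$;
- the automaton states $q$ such that the trace of some path of $K$ from $u$ is accepted from $q$.

The colours range over a finite set independent of $K$. Let $\mathcal K$ consist of all $(K+R,h_K)$, where $K$ is finite and $R$ is a set of jumps of $(K,h_K)$. Disjoint union does not alter $h_K$, and every jump of $(K+R,h_K)$ is already a jump of $(K,h_K)$. So $\mathcal K$ is closed. Taking $R=\emptyset$ shows that every finite structure occurs in it.

Fix a member $(K+R,h_K)$. Call an edge *new* if it is not an edge of $K$. Choose positive $\varepsilon_n\in V$ tending to $0$. Let $M$ have the states $(u,n)$ with $u\in K$ and $n\in\mathbb N$, where $(u,n)$ is labelled like $u$. Put
$$P((u,n),(v,n+1))=\begin{cases}1&\text{if }u\to v\text{ in }K,\\ \varepsilon_n&\text{if }u\to v\text{ is new},\end{cases}$$
and let all other values be $0$. Then $M$ is a finitely branching member of $\mathcal M_V$. Its paths from $(u,n)$ correspond bijectively to the paths of $K+R$ from $u$. Hence $\Psi$ holds at $(u,n)$ in $M$ iff it holds at $u$ in $K+R$.

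We claim that each $\xi\in\Sigma$ holds at $(u,n)$ in $M$ iff it holds at $u$ in $K$. In an induction on $\xi$, only the case $\xi=Po_J(\varphi)$ needs an argument. By the induction hypothesis, a path of $M$ satisfies $\varphi$ iff the trace of its projection is accepted. If some path of $K$ from $u$ satisfies $\varphi$, then $\varphi$ has possibility $1$ in both structures.

Assume that no path of $K$ from $u$ satisfies $\varphi$. Suppose that a path of $K+R$ from $u$ has an accepted trace and uses new edges only finitely often. Choose one with the fewest such uses, and fix an accepting run. Let $x\to y$ be its last new edge, and let $q$ be the state of the run just before $x$ is read there.

There is an edge $x'\to y$ in $K$ with $h_K(x')=h_K(x)$. The path $x'y\cdots$ lies in $K$ and has the same trace as the suffix $xy\cdots$. Thus $q$ belongs to the colour of $x'$, and so to that of $x$. We may therefore replace the suffix by a path of $K$ from $x$ whose trace is accepted from $q$. This contradicts minimality.

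Hence every path of $M$ from $(u,n)$ that satisfies $\varphi$ uses infinitely many new edges, and has possibility $0$. So $\varphi$ has possibility $0$ in both structures, and the claim follows.

Consequently, $\Psi$ holds at $u$ in $K+R$ iff $\Phi$ holds at $(u,0)$ in $M$, iff $\Phi$ belongs to the first component of $h_K(u)$. Thus $\Psi$ is determined on $\mathcal K$. ∎

### 3.3. Elimination of the operator $\exists\square$

For a closed class $\mathcal K$ and $\theta\in\mathrm{CTL}_0$, let $\mathcal K^\theta$ be obtained by adding to the colour of each state the set of subformulae of $\theta$ that hold there. The next lemma is the standard filtration argument [5].

**Lemma 3.2.** Adding jumps to a member of $\mathcal K^\theta$ does not change the truth value of any subformula of $\theta$. The class $\mathcal K^\theta$ is closed, and so is its subclass of members in which $\theta$ holds at every state.

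*Proof.* We prove the first assertion by induction on subformulae. The atomic and Boolean cases are immediate, and old witnesses for existential formulae remain witnesses. Let $(u,v)$ be an added jump, and let $u'\to v$ be an old edge such that $u'$ has the colour of $u$. In the old structure we have two implications.

- If $v\models\xi$, then $u'\models\exists\bigcirc\xi$, so $u\models\exists\bigcirc\xi$.
- If $u\models\xi_1$ and $v\models\exists(\xi_1\sqcup\xi_2)$, then $u'$ satisfies $\xi_1$ and hence $\exists(\xi_1\sqcup\xi_2)$. So $u\models\exists(\xi_1\sqcup\xi_2)$.

The first implication settles the next operator. The second settles until, by backward induction along a finite witness. The other assertions follow because a jump for the extended colouring is a jump for the original one. ∎

The *depth* $d(\xi)$ of $\xi\in\mathrm{CTL}_0$ is its nesting depth of temporal operators. For states $u,u'$, possibly of different structures, write $u\sim_nu'$ if they satisfy the same $\mathrm{CTL}_0$ formulae of depth at most $n$. There are finitely many such formulae up to equivalence. Hence $\sim_n$ has finitely many classes, each defined by a formula of depth at most $n$. Applying $\exists\bigcirc$ to these formulae gives:
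$$\text{if }u\sim_{n+1}u'\text{ and }u\to v,\text{ then }u'\to v'\text{ for some }v'\sim_nv.\tag{1}$$

**Theorem 3.1.** If a CTL formula $\Psi$ is determined on a closed class $\mathcal K$, then $\Psi$ is equivalent on $\mathcal K$ to a $\mathrm{CTL}_0$ formula.

*Proof.* We use induction on the number of occurrences of $\exists\square$ in $\Psi$, for all colour sets and closed classes at once. If there are none, there is nothing to prove. Otherwise choose a subformula $\exists\square\theta$ with $\theta\in\mathrm{CTL}_0$. After replacing $\mathcal K$ by $\mathcal K^\theta$, we may assume that adding jumps never changes the truth of $\theta$. Let $H$ be the colour set, and write $h$ for the colouring of every member. Put
$$\theta_0=\theta,\qquad\theta_{n+1}=\theta\wedge\exists\bigcirc\theta_n.$$
Thus $\theta_n$ asserts that there is a path fragment with $n$ edges whose states all satisfy $\theta$.

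The plan is to add jumps that turn every long fragment of this kind into an infinite path, in such a way that their effect can be described in $\mathrm{CTL}_0$.

*Step 1: choosing a length.* Let $\mathcal P_n$ be the family of all sets $h(X)\subseteq H$, where $X$ is a set of pairwise $\sim_n$-equivalent states that satisfy $\theta_n$. These states may come from different members of $\mathcal K$. We have $\mathcal P_{n+1}\subseteq\mathcal P_n$, and $H$ is finite. So there is $N$ with $\mathcal P_n=\mathcal P_N$ for all $n\ge N$.

*Step 2: applying the induction hypothesis.* Let $\sigma$ be the formula $\theta_N\to\theta_{N+1}$. By Lemma 3.2, the members of $\mathcal K^\sigma$ in which $\sigma$ holds everywhere form a closed class $\mathcal K'$. In these members, a state satisfying $\theta_N$ satisfies $\theta$ and has a successor satisfying $\theta_N$. So $\exists\square\theta$ and $\theta_N$ are equivalent on $\mathcal K'$.

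Replace $\exists\square\theta$ by $\theta_N$ in $\Psi$. The resulting formula has fewer occurrences of $\exists\square$. It is equivalent to $\Psi$ on $\mathcal K'$, and is therefore determined on $\mathcal K'$. The induction hypothesis gives $\chi\in\mathrm{CTL}_0$ such that
$$\Psi\text{ and }\chi\text{ agree in every member of }\mathcal K\text{ in which }\sigma\text{ holds everywhere.}\tag{2}$$

*Step 3: choosing targets.* Put $D=d(\theta_N)\ge N$ and $n=D+d(\chi)$. Partition the states of members of $\mathcal K$ that satisfy $\theta_N$ into their $\sim_N$-classes $X_1,\dots,X_m$. Each $X_i$ is defined by a $\mathrm{CTL}_0$ formula $\gamma_i$ of depth at most $D$. For $A\subseteq\{1,\dots,m\}$, put $\gamma_A=\bigvee_{i\in A}\gamma_i$, with $\gamma_\emptyset=false$.

Fix $i$. Since $h(X_i)\in\mathcal P_N=\mathcal P_{n+1}$, there are states $w_{i,c}$, one for each $c\in h(X_i)$, such that $w_{i,c}$ has colour $c$, all of them satisfy $\theta_{n+1}$, and they are pairwise $\sim_{n+1}$-equivalent. One of them has a successor satisfying $\theta_n$, and hence $\theta_N$. By (1), we can choose a successor $y_{i,c}$ of each $w_{i,c}$ that is $\sim_n$-equivalent to that successor. Since $D\le n$, every $y_{i,c}$ satisfies $\theta_N$.

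For $\eta\in\mathrm{CTL}_0$ of depth at most $n$, the truth of $\eta$ at $y_{i,c}$ does not depend on $c$. So we may define
$$T(\eta)=\{i\mid y_{i,c}\models\eta\}.$$

*Step 4: adding the jumps.* Let $K\in\mathcal K$. Let $B\in\mathcal K$ be the disjoint union of $K$ and finitely many members that contain all the $w_{i,c}$. Put
$$R=\{(u,y_{i,h(u)})\mid 1\le i\le m,\ u\text{ satisfies }\gamma_i\text{ in }B\}.$$
This is well defined, because $u\models\gamma_i$ implies $h(u)\in h(X_i)$. Each pair is a jump, as the edge $w_{i,h(u)}\to y_{i,h(u)}$ shows. Hence $B+R\in\mathcal K$. For $\eta\in\mathrm{CTL}_0$ of depth at most $n$, and with truth evaluated in $B$,
$$u\text{ has an }R\text{-successor satisfying }\eta\iff u\models\gamma_{T(\eta)}.\tag{3}$$

We check that $\sigma$ holds everywhere in $B+R$. Let $Z$ be the set of states satisfying $\theta_N$ in $B$. Every state of $Z$ satisfies $\theta$ and has an $R$-successor in $Z$. So it satisfies $\exists\square\theta$ in $B+R$.

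Now let $u$ satisfy $\theta_N$ in $B+R$, and take a witnessing fragment. If the fragment uses no pair of $R$, then $u\in Z$. Otherwise it reaches the source of such a pair, which lies in $Z$. In both cases $u$ satisfies $\exists\square\theta$ in $B+R$, and hence $\theta_{N+1}$.

*Step 5: translating back.* For each subformula $\xi$ of $\chi$ we construct $\xi'\in\mathrm{CTL}_0$, independent of $K$ and of depth at most $D+d(\xi)$, such that
$$u\models\xi\text{ in }B+R\iff u\models\xi'\text{ in }B.\tag{4}$$
The translation fixes $true$ and propositions, and commutes with Boolean connectives. By (3) we may take
$$(\exists\bigcirc\xi)'=\exists\bigcirc\xi'\vee\gamma_{T(\xi')}.$$
For $\xi=\exists(\xi_1\sqcup\xi_2)$, put
$$\eta_A=\exists\big(\xi_1'\sqcup(\xi_2'\vee(\xi_1'\wedge\gamma_A))\big),\qquad A_0=\emptyset,\qquad A_{t+1}=T(\eta_{A_t}).$$
Each $\eta_A$ has depth at most $D+d(\xi)\le n$, so these sets are defined.

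A state satisfies $\eta_{A_t}$ in $B$ iff it has a witness for $\xi$ in $B+R$ with at most $t$ steps along $R$ and all other steps along edges of $B$. For $t=0$ this is clear. For $t+1$, split the witness at its first $R$-step, if there is one, and apply (3). The sets $A_t$ increase within $\{1,\dots,m\}$, so they are constant from $t=m$ on. Thus $\xi'=\eta_{A_m}$ satisfies (4).

Finally, let $u$ be a state of $K$. It has the same colour in $K$ and in $B+R$, so $\Psi$ has the same truth value at $u$ in both. By (2) and (4), this is the value of $\chi'$ at $u$ in $B$, which is its value at $u$ in $K$. Since $\chi'$ does not depend on $K$, it is equivalent to $\Psi$ on $\mathcal K$. ∎

### 3.4. The common fragment of CTL and PoCTL

**Theorem 3.2** (Main theorem). Let $\{0,1\}\subseteq V\subseteq[0,1]$, and let $\Psi$ be a CTL formula.

(a) If $\inf(V\setminus\{0\})>0$, then $\Psi$ is equivalent on $\mathcal M_V$ to a qualitative PoCTL formula.

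(b) If $\inf(V\setminus\{0\})=0$, the following are equivalent:

1. $\Psi$ is equivalent on $\mathcal M_V$ to a qualitative PoCTL formula;
2. $\Psi$ is equivalent on $\mathcal M_V$ to a PoCTL formula;
3. $\Psi$ is equivalent to a PoCTL\* formula on the finitely branching members of $\mathcal M_V$;
4. $\Psi$ is stable;
5. $\Psi$ is equivalent on all Kripke structures to a $\mathrm{CTL}_0$ formula.

*Proof.* Part (a) is Proposition 3.1(2). In (b), the implications $1\Rightarrow2\Rightarrow3$ are trivial, and $3\Rightarrow4$ is Lemma 3.1. If $\Psi$ is stable, Theorem 3.1 gives a $\mathrm{CTL}_0$ formula that agrees with it on all finite Kripke structures. Theorem 2.1(1) then gives 5. Finally, $5\Rightarrow1$ is Proposition 3.1(1). ∎

Every finite PKS lies in some $\mathcal M_V$ with $V$ finite, and $\Psi^+$ does not depend on $V$. So (a) contains the embedding of [10]. The next theorem shows that its hypothesis is necessary.

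**Theorem 3.3.** If $\inf(V\setminus\{0\})=0$, then no PoCTL\* formula is equivalent to $\exists\square a$, or to $\forall\lozenge a$, on the finitely branching members of $\mathcal M_V$. On the class of all PKSs, CTL and PoCTL are incomparable.

*Proof.* Suppose that $\exists\square a$ is stable, with colour set $H$. Take a chain $u_0\to\cdots\to u_{|H|}\to z\to z$ in which $a$ holds everywhere except at $z$. In any colouring, there are $i<j$ such that $u_i$ and $u_j$ have the same colour. Adding the jump $(u_j,u_{i+1})$ changes $\exists\square a$ at $u_0$ from false to true, which is a contradiction.

Theorem 3.2 now applies. The same argument with complemented labels handles $\forall\lozenge a=\neg\exists\square\neg a$. In the other direction, $Po_{=1}(\lozenge a)$ has no CTL equivalent even on finite PKSs [10]. ∎

We can also describe the common fragment from the side of PoCTL. Call a formula *weight independent* if, for every PKS $M$, it holds at the same states of $M$ and of the crisp structure $TS(M)$.

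For a PoCTL formula $\Phi$, obtain $\Phi^c$ by recursively replacing $Po_J(\varphi)$ by $true$, $\exists\varphi$, $\neg\exists\varphi$ or $false$, according as $J\cap\{0,1\}$ is $\{0,1\}$, $\{1\}$, $\{0\}$ or empty. Then $\Phi$ and $\Phi^c$ agree on crisp structures. After its step bounds are unfolded with $\exists\bigcirc$, the formula $\Phi^c$ belongs to CTL.

**Theorem 3.4.** For a PoCTL formula $\Phi$, the following are equivalent on the class of all PKSs:

1. $\Phi$ is equivalent to a CTL formula;
2. $\Phi$ is weight independent;
3. $\Phi$ is equivalent to $\Phi^c$;
4. $\Phi$ is equivalent to a $\mathrm{CTL}_0$ formula.

*Proof.* CTL formulae are weight independent, so $1\Rightarrow2$. Under 2, both $\Phi$ and $\Phi^c$ are weight independent and they agree on crisp structures, which gives 3. For $3\Rightarrow4$, apply Theorem 3.2(b) to $\Phi^c$ with $V=[0,1]$. The implication $4\Rightarrow1$ is trivial. ∎

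## 4. Deciding whether a PoCTL formula has a CTL equivalent

By Theorem 3.4, it suffices to test $\neg(\Phi\leftrightarrow\Phi^c)$ for satisfiability. This is a $\mathrm{PoCTL}^\exists$ formula. We must consider all countable PKSs, in which suprema and infima need not be attained.

Fix a state formula $\Lambda$. Let $0=r_0<r_1<\cdots<r_k=1$ list $0$, $1$ and the interval bounds in $\Lambda$. Define quantifiers of *levels* $0,\dots,2k$ by
$$Q_0=\exists,\qquad Q_{2i+1}=Po_{>r_i}\ (0\le i<k),\qquad Q_{2i}=Po_{\ge r_i}\ (1\le i\le k).$$
Each $Po_J(\varphi)$ is a Boolean combination of at most two formulae $Q_\ell\varphi$. We rewrite $\Lambda$ accordingly, sharing repeated subformulae.

Let $\Sigma$ consist of the state subformulae of $\Lambda$, together with $true$ and $Q_{2k}(\bigcirc true)$. Its size is linear in the input. A *type* is a subset of $\Sigma$ that contains these last two formulae and respects $\neg$ and $\wedge$. By normality, the formulae of $\Sigma$ true at a state of a PKS form a type. A path formula is evaluated on a sequence of types by reading its atoms as membership tests.

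**Definition 4.1.** The game $G(\Lambda)$ is played by Builder and Challenger. Builder first chooses a type $\tau_0$ containing $\Lambda$, and loses if there is none. In round $j=0,1,\dots$, Challenger either *opens* a formula $Q_\ell\varphi\in\tau_j$ or, if $j>0$, *continues*. Builder then chooses a type $\tau_{j+1}$.

A *thread* consists of an opening round and the continuing rounds that directly follow it. All its rounds have the *level* $\ell$ of the opened formula. A play is *$\ell$-strong from $j$* in the following cases.

- For $\ell=0$: always.
- For $\ell=1$: only finitely many rounds have level $0$, and only finitely many openings have level $1$.
- For odd $\ell\ge3$: all rounds from $j$ on have level at least $\ell$, and only finitely many openings have level $\ell$.
- For even $\ell\ge2$: all rounds from $j$ on have level at least $\ell$, and round $j$ is an opening if its level is $\ell$.

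Builder wins a play if both of the following hold.

(W1) If there is a last opening, say of $Q_\ell\varphi$ in round $j$, then $\tau_j\tau_{j+1}\cdots\models\varphi$.

(W2) For all $j$ and all $Q_\ell\varphi\in\Sigma$, if $\tau_j\tau_{j+1}\cdots\models\varphi$ and the play is $\ell$-strong from $j$, then $Q_\ell\varphi\in\tau_j$.

**Lemma 4.1.** If $\Lambda$ holds at a state of some PKS, then Builder has a winning strategy.

*Proof.* Builder follows a path $s_0s_1\cdots$ in the model, with $s_0\models\Lambda$, and plays the type of $s_j$ as $\tau_j$. For $1\le i\le k$, let $\beta_{j,i}$ be the largest number below $r_i$ among $r_{i-1}$ and the values $Po(s_t\models\psi)$, where $t\le j$ and $\psi$ is a quantified path formula in $\Sigma$. Put $b_{j,i}=(\beta_{j,i}+r_i)/2$. Then $b_{j,i}<r_i$, and $b_{j,i}$ is nondecreasing in $j$.

When $Q_\ell\varphi$ is opened in round $j$, Builder chooses a path from $s_j$ that satisfies $\varphi$, and follows it until the next opening. For $\ell=2i+1$, the path is chosen with possibility greater than $r_i$. For $\ell=2i>0$, it is chosen with possibility greater than $b_{j,i}$. Such paths exist because $s_j\models Q_\ell\varphi$. This ensures (W1).

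For (W2), suppose that $\pi=s_js_{j+1}\cdots$ satisfies $\varphi$ and that the play is $\ell$-strong from $j$. We show that $s_j\models Q_\ell\varphi$. This is immediate for $\ell=0$.

Let $\ell=2i+1$. Rounds of higher level use transitions of value greater than $(r_i+r_{i+1})/2$. Rounds of level $\ell$ belong to finitely many threads, each of which follows a path of possibility greater than $r_i$. Rounds of lower level occur from $j$ on only if $\ell=1$. In that case there are finitely many, and their transitions have positive values. Hence $Po(\pi)>r_i$.

Let $\ell=2i>0$, and suppose that $Po(s_j\models\varphi)<r_i$. Then $Po(s_j\models\varphi)<b_{j,i}$. Rounds of higher level use values greater than $r_i$. By strongness, every round of level $\ell$ from $j$ on belongs to a thread opened in round $j$ or later, so it uses a value greater than $b_{j,i}$. Hence $Po(\pi)\ge b_{j,i}>Po(s_j\models\varphi)$, which is impossible. ∎

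**Lemma 4.2.** If Builder has a winning strategy, then $\Lambda$ holds at a state of some PKS.

*Proof.* Fix a winning strategy and put $\varepsilon=\frac13\min_i(r_{i+1}-r_i)$. The states of $M$ are the finite plays that follow the strategy and end with a type, with each opening annotated by a positive integer. They form a countable tree. A state is labelled by the propositions in its last type.

Consider a tree edge that corresponds to round $j$. Suppose that its thread has level $\ell$ and was opened in round $j_0$ with annotation $n$. Give the edge the value
$$\begin{cases}\varepsilon/(j+1)&\text{if }\ell=0,\\ r_i+\varepsilon/(j_0+1)&\text{if }\ell=2i+1,\\ r_i-\varepsilon/n&\text{if }\ell=2i>0.\end{cases}$$
All other pairs have value $0$. The formula $Q_{2k}(\bigcirc true)$ can be opened at every state with every annotation, so $M$ is normal.

Let $x$ be a state with last type $\tau_j$. We show by induction on $\xi\in\Sigma$ that $x\models\xi$ iff $\xi\in\tau_j$. Only the case $\xi=Q_\ell\varphi$ needs an argument. The paths from $x$ correspond to annotated plays won by Builder. By the induction hypothesis, such a path satisfies $\varphi$ iff its sequence of types does.

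Suppose that $\xi\in\tau_j$. Open $\xi$ with annotation $n$ and continue forever. By (W1), the resulting path satisfies $\varphi$. If $\ell=2i+1$, its possibility is $r_i+\varepsilon/(j+1)$. If $\ell=2i>0$, its possibility is $r_i-\varepsilon/n$, and $n$ is arbitrary. So $x\models\xi$ for every $\ell$.

Suppose that $\xi\notin\tau_j$, and let $\pi$ be a path from $x$ that satisfies $\varphi$. By (W2), its play is not $\ell$-strong from $j$. There are four cases.

- If $\ell=0$, no such path exists.
- If $\ell=1$, there are infinitely many rounds of level $0$ or infinitely many openings of level $1$. So $Po(\pi)=0$.
- If $\ell=2i+1\ge3$, either $\pi$ has an edge of lower level, whose value is below $r_i$, or there are infinitely many openings of level $\ell$. In both cases $Po(\pi)\le r_i$.
- If $\ell=2i>0$, either $\pi$ has an edge of lower level, whose value is at most $r_{i-1}+\varepsilon$, or its first edge continues a thread of level $\ell$. That edge has value $r_i-\varepsilon/n$, where $n$ is fixed by $x$. So $Po(\pi)$ has an upper bound below $r_i$ that does not depend on $\pi$.

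In every case $x\not\models\xi$. In particular, the root satisfies $\Lambda$. ∎

**Theorem 4.1.** Over the class of all PKSs, satisfiability is EXPTIME-complete for PoCTL and for $\mathrm{PoCTL}^\exists$, with interval bounds and step bounds written in binary.

*Proof.* Hardness follows from Theorem 2.1(5) and Proposition 3.1(1). For the upper bound, Lemmas 4.1 and 4.2 reduce the problem to solving $G(\Lambda)$. The arena records the current type, Challenger's move and the current level.

First assume that there are no step bounds. Each path formula, its negation and each strongness condition is recognized by a Büchi automaton with a constant number of states. So the plays lost by Builder are recognized by a Büchi automaton with polynomially many states. It guesses which of (W1) and (W2) fails, the formula concerned and the round $j$, and then verifies the failure.

For $\varphi=\Phi_1\sqcup^{\le n}\Phi_2$, we add counters to the arena and let the automaton read them. For (W1), it suffices to record the number of rounds since the most recent opening, capped at $n+1$.

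For (W2), observe that $\ell$-strongness from $j$ is the conjunction of three conditions, some of which may be vacuous:

- a *start condition* on round $j$;
- a *level condition* on each round from $j$ on;
- a *tail condition* that does not depend on $j$.

Given $Q_\ell\varphi\in\Sigma$, call $j\le t$ *live at $t$* if $Q_\ell\varphi\notin\tau_j$, round $j$ meets the start condition, and rounds $j,\dots,t-1$ meet the level condition and have $\Phi_1$ in their types. Let $c_t$ be the minimum of $n+1$ and the numbers $t-j$ with $j$ live at $t$. This counter can be updated deterministically from round to round.

Now (W2) fails for $Q_\ell\varphi$ iff the tail condition holds and there is $t$ such that $c_t\le n$, $\Phi_2\in\tau_t$, and all rounds from $t$ on meet the level condition. A constant number of automaton states suffices to check this.

There are polynomially many counters, each with polynomially many bits, so the arena has exponential size. Determinize the automaton by Theorem 2.1(3), complement its parity condition, and take the product with the arena. The resulting parity game has exponentially many vertices and polynomially many priorities. By Theorem 2.1(4), it can be solved in exponential time. ∎

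**Theorem 4.2.** It is EXPTIME-complete to decide whether a given PoCTL formula is equivalent to some CTL formula on the class of all PKSs.

*Proof.* By Theorem 3.4, the answer is positive iff $\neg(\Phi\leftrightarrow\Phi^c)$ is unsatisfiable. We keep the step bounds in $\Phi^c$, so this formula has linear size, and Theorem 4.1 gives the upper bound.

For hardness, let $\theta\in\mathrm{CTL}_0$, let $b$ be a new proposition, and put $\Phi=\theta^+\wedge Po_{=1}(\bigcirc b)$. If $\theta$ is unsatisfiable, then $\Phi$ is equivalent to $false$.

Otherwise, let $\theta$ hold at a state $s$ of a Kripke structure $K$. Let $M$ have the states $(u,i)$ with $u\in K$ and $i\in\{0,1\}$. Label $(u,i)$ like $u$, with $b$ added exactly when $i=1$. For each edge $u\to v$, put
$$P((u,i),(v,0))=1,\qquad P((u,i),(v,1))=1/2,$$
and let all other values be $0$. By Proposition 3.1(1), $\theta^+$ holds at $(s,0)$ in both $M$ and $TS(M)$. The possibility of $\bigcirc b$ is $1/2$ in $M$ and $1$ in $TS(M)$. So $\Phi$ is not weight independent.

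Thus $\Phi$ has a CTL equivalent iff $\theta$ is unsatisfiable. Since EXPTIME is closed under complement, Theorem 2.1(5) completes the proof. ∎

**Remark 2.** Lemmas 4.1 and 4.2 hold for arbitrary LTL path formulae. With the automata of Theorem 2.1(2), the same procedure decides satisfiability of PoCTL\* without step bounds, over all PKSs, in doubly exponential time.

## 5. An illustrative example

Consider a treatment under which prolonged illness becomes less and less plausible. Let $M$ have the states $s_0,s_1,\dots$, where the proposition $ill$ holds, and a state $z$, where it does not. Put
$$P(s_n,s_{n+1})=\frac1{n+2},\qquad P(s_n,z)=1,\qquad P(z,z)=1,$$
and let all other values be $0$. The only path from $s_0$ without recovery is $s_0s_1s_2\cdots$, and it has possibility $0$.

(1) The requirement $\forall\lozenge\neg ill$ fails at $s_0$, although its translation $\neg Po_{>0}(\square\,ill)$ holds there. This is the kind of failure noted in [10]. By Theorem 3.3, no other PoCTL or PoCTL\* formula expresses the requirement on all PKSs.

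(2) The failure of this translation does not by itself imply inexpressibility. Consider
$$\Psi=\exists\lozenge(ill\wedge\forall\lozenge\neg ill),$$
which says that some reachable state of illness guarantees recovery. At $s_0$, the formula $\Psi$ is false and $\Psi^+$ is true.

However, a state satisfying $ill\wedge\forall\lozenge\neg ill$ can reach a state satisfying $ill\wedge\forall\bigcirc\neg ill$, since otherwise the illness could be prolonged forever. Conversely, the second formula implies the first. So $\Psi$ is equivalent to the $\mathrm{CTL}_0$ formula $\exists\lozenge(ill\wedge\neg\exists\bigcirc ill)$. It is therefore expressed on all PKSs by
$$Po_{>0}\big(\lozenge(ill\wedge\neg Po_{>0}(\bigcirc ill))\big).$$
Theorem 3.2 says that every CTL formula expressible on all PKSs admits such a rewriting.

(3) The formula $Po_{>0}(\square\,ill)$ is equivalent to $\exists\square\,ill$ on finite PKSs. It is false at $s_0$ in $M$ and true at $s_0$ in $TS(M)$. By Theorem 3.4, it has no CTL equivalent on all PKSs.

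## 6. Conclusion

The embedding of CTL into PoCTL holds on $\mathcal M_V$ exactly when the positive values in $V$ are bounded away from zero. In every other case, the expressible part of CTL is $\mathrm{CTL}_0$ up to equivalence, and neither numerical thresholds nor LTL path formulae enlarge it. Over all countable structures, both PoCTL satisfiability and the existence of a CTL equivalent for a PoCTL formula are EXPTIME-complete.

Two questions are not settled here.

- Is it decidable whether a given CTL formula satisfies the conditions of Theorem 3.2(b)? Condition 5 gives a semi-decision procedure, but our proof gives no computable bound on the size of the $\mathrm{CTL}_0$ formula.
- The models built in Lemma 4.2 are infinitely branching. What is the complexity of satisfiability over finitely branching structures with arbitrary transition values?
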